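# Instance-Optimal PageRank under Row-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-level differential privacy hides all outgoing links of any one node. The best accuracy of PageRank under this constraint has been determined only in the worst case over dense graphs. We give a mechanism whose entrywise error is nearly optimal on every individual directed graph, with no degree assumption. The error is governed by an explicit quantity, the *exposure* of the graph, which is a densest-subgraph ratio of the matrix of multi-hop influences. Our mechanism runs in polynomial time and needs no tuning. For a fixed privacy budget, one release attains the exposure up to polylogarithmic factors for additive error, relative error, and every thresholded error in between. Conversely, no private mechanism beats the exposure by more than a factor $O(\log^2 n)$ on a neighborhood of the graph, even if it knows all personalized PageRank values to within 50%. The main tool is an online, almost nonexpansive clipping map applied backward along the random walk.

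## 1 Introduction

PageRank scores a node by the time that a restarting random walk spends there. Each node controls one row of the transition matrix, and that row may record its votes, messages or citations. Anonymous (2026) studied the release of PageRank when each whole row must stay private. That paper finds the minimax rate when all out-degrees are $\Omega(n)$, shows that uniform accuracy over all graphs is impossible, and leaves sparse graphs open.

**The cost of privacy on a given graph.** A curator holds one graph, which is rarely dense and rarely the worst case. The curator needs to know how accurately that graph can be scored. Degrees do not settle this question. A node with many links can be very influential if its links funnel into one target. Sensitivity does not settle it either, since a node that moves many scores can be cheap to protect if few other nodes move the same scores.

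**Clipping influence.** The mechanism of Anonymous (2026) caps the mass that a node sends. We cap the effect that this mass eventually has on the scores being updated. That effect depends on other private rows, so replacing one row can change how many other nodes are clipped, and these changes can cascade. Controlling the cascade is the main technical problem.

### 1.1 Our Contributions

First, we define the exposure $\Lambda_s(P)$ and give a private mechanism with error $\widetilde O(\Lambda_s(P))$ on every graph, for all thresholds $s$ at once (Theorem 1). Edge weights and the public restart vector are arbitrary, so personalized PageRank is included.

Second, we prove a matching local lower bound at every graph (Theorem 2). Together, the two theorems give instance optimality (Corollary 1).

Third, we derive ranking guarantees for all $k$ from one release, and evaluate the exposure in examples. On a sparse family, our error is $\widetilde O(n^{-1})$. The earlier mechanism has error $\Omega(n^{-2/3})$ there for every choice of its parameters.

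### 1.2 Related works

Epasto et al. (2022) and Wei et al. (2024) study personalized PageRank under edge privacy. The closest work is Anonymous (2026), whose privacy model we adopt.

Instance-dependent guarantees are known for a single monotone statistic (Fang et al., 2022). For many relational queries, Dong et al. (2023) calibrate noise to the largest $\ell_2$ contribution of a user. Aden-Ali et al. (2026) give node-stable degree clipping, with applications to vector sums over edges. For histograms, Liu et al. (2023) compete with the best contribution bound. Exposure is never larger than the maximum $\ell_2$ influence of a row, and can be polynomially smaller. Our benchmark ranges over all private mechanisms and follows the constant-factor neighborhoods of Feldman et al. (2024).

Several ingredients have precedents. Charging an individual only for above-threshold answers that it affects is due to Kaplan et al. (2021); see also Feldman & Zrnic (2021) and Cohen & Lyu (2023). Kaplan et al. treat linear queries, where each charge depends on the individual's own record. Our repair step uses propose-test-release (Dwork & Lei, 2009) with a convex relaxation of user removal, in the spirit of Dong et al. (2023). Backward PageRank recursions are standard (Andersen et al., 2007). Lemma 1 was suggested by the fact that the identity minus the Cesàro operator has norm one (Brown et al., 1965). The lower bound adapts fingerprinting arguments (Bun et al., 2014; Dwork et al., 2015).

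## 2 Problem Setup

**Row-level adjacency.** The input is a row-stochastic matrix $P$ on a public node set $[n]$, with $n\ge2$. Two inputs are adjacent if they differ in one row. For an unweighted graph, each row is uniform on the node's out-neighbors, or on $[n]$ if there are none.

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-row-DP if $\Pr[\mathcal M(P)\in E]\le e^\varepsilon\Pr[\mathcal M(P')\in E]+\delta$ for all adjacent $P,P'$ and all events $E$.

**PageRank.** Fix $\beta\in(0,1)$ and a public distribution $\mu$. Put $\nu=(1-\beta)\mu$ and
$$W=\sum_{t\ge1}(\beta P)^t,\qquad \pi^\top=\nu^\top(I+W).$$
Then $\pi$ is the PageRank vector, and $(1-\beta)(I+W)$ is the matrix of personalized PageRank values. Throughout, constants may depend on $\beta$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$, with $\varepsilon$ fixed and $\delta=n^{-2}$.

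**Ranking targets.** For a threshold $s\in[1/n,1]$, define
$$\mathrm{err}_s(y,P)=\max_j\frac{|y_j-\pi_j|}{\max\{s,\pi_j\}}.$$
At $s=1$ this is the $\ell_\infty$ error. At $s=1/n$ with uniform restart, it is the largest relative error up to a factor $1-\beta$.

**Exposure.** The *influence* of node $i$ on node $j$ is $D_{ij}=\pi_iW_{ij}$. It is the derivative of $\pi_j$ with respect to a multiplier on row $i$.

For $H\subseteq[n]^2$, let $H_i=\{j:(i,j)\in H\}$ and $S(H)=\bigcup_iH_i$. For a nonnegative matrix $M$, write $M(H)=\sum_{(i,j)\in H}M_{ij}$ and
$$\Lambda(M)=\max_{H\ne\emptyset}\frac{M(H)}{c(H)},\qquad c(H)=|S(H)|+\sum_i\sqrt{|H_i|}.\tag{1}$$
The *exposure* of $P$ at threshold $s$ is
$$\Lambda_s(P)=\Lambda\Big(\big(D_{ij}/\max\{s,\pi_j\}\big)_{ij}\Big).$$

The function $\Lambda$ is monotone, positively homogeneous and subadditive. Taking $H$ to be a single pair, and applying Cauchy–Schwarz to each row, shows that
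$$\tfrac12\max_{i,j}M_{ij}\le\Lambda(M)\le\min\Big\{\max_i\|M_{i,*}\|_2,\ \max_j\|M_{*,j}\|_1\Big\}.\tag{2}$$
The entries of $D$ sum to $\beta/(1-\beta)$, so $\Lambda_s(P)\ge\beta/(2n^2)$.

## 3 Private PageRank: Full Vector

Section 3.1 constructs the mechanism, Section 3.2 bounds its error, and Section 3.3 proves that the bound is nearly optimal.

### 3.1 Influence-guided DP mechanism on PageRank

Let $0<\varepsilon\le1$ and $0<\delta<1$. For a sufficiently large constant $C_\beta$, set
$$L=\Big\lceil C_\beta\log\frac n{\varepsilon\delta}\Big\rceil,\qquad B=60L^2,\qquad N=\frac{10L^4}{\varepsilon},\qquad\gamma=\frac{\varepsilon^2}{10^7L^{13}}.$$

We need a clipping map that works online and spares small entries when only large entries are excessive. It will be composed $L$ times, so its Lipschitz constant must be $1+O(1/L)$.

**Lemma 1 (Online clipping).** *There is an efficiently computable, length-preserving map $\mathcal C$ on nonnegative sequences of length at most $n$ with the following properties.*

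1. *$0\le\mathcal C(v)\le v$, and appending an input does not change earlier outputs.*
2. *$\|\mathcal C(v)\|_2\le B$.*
3. *$\|\mathcal C(v)-\mathcal C(v')\|_2\le e^{1/(4L)}\|v-v'\|_2$.*
4. *If $\mathcal C(v)_l<v_l$, then some level $f\in\{1,\frac12,\dots,2^{1-L}\}$ satisfies $v_l>f$ and $f\sum_{k:v_k>f}v_k>1$.*

The mechanism maintains public lower estimates $y$ of $\pi$ and raises them in phases. A phase has parameters $\zeta,T\le1$. At its start, it freezes $\kappa=y$ and the tolerances $\tau_j=\max\{T,\zeta\kappa_j\}$. Node $i$ is *heavy* if $\kappa_i\ge T$, and *light* otherwise. Put
$$\mathcal C_i(v)=\frac{\gamma}{\kappa_i}\,\mathcal C\Big(\frac{\kappa_iv}{\gamma}\Big)\quad(i\text{ heavy}),\qquad\mathcal C_i(v)=v\quad(i\text{ light}).$$

Let $Q\ge0$ have row sums at most $\beta$, and let $J$ be a list of distinct nodes. Define vectors indexed by $J$:
$$r_i^{0}=\Big(\frac{\mathbf 1\{i=j\}}{\tau_j}\Big)_{j\in J},\qquad r_i^{t}=r_i^{0}+\mathcal C_i\Big(\sum_kQ_{ik}r_k^{t-1}\Big),\qquad Y^J(Q)=\sum_i\nu_ir_i^{L}.\tag{3}$$
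Write $\bar W(Q)=\sum_{t=1}^LQ^t$ and $\bar\pi(Q)^\top=\nu^\top(I+\bar W(Q))$. Without clipping, $Y^J_j(Q)$ would equal $\bar\pi_j(Q)/\tau_j$. With clipping it is at most this value, and coordinate $j$ of the argument of $\mathcal C_i$ is at most $\bar W_{ij}(Q)/\tau_j$.

The public number $\kappa_i$ stands in for the mass arriving at $i$. Hence the clipping at $i$ depends only on rows downstream of $i$. To measure whether this substitution is safe, define
$$\varrho_i(Q)=\begin{cases}\gamma B/\kappa_i&i\text{ heavy},\\ \|(\bar W_{ij}(Q)/\tau_j)_{j\in[n]}\|_2&i\text{ light},\end{cases}\qquad\Gamma(Q)=\max_i\frac{\bar\pi_i(Q)\,\varrho_i(Q)}{2\gamma B}.$$

**Lemma 2 (Sensitivity).** *If $Q^-$ is obtained from $Q$ by zeroing the rows in a set $Z$, then for every $J$,*
$$\|Y^J(Q)-Y^J(Q^-)\|_2\le3\gamma B\,\Gamma(Q)\,|Z|.$$

Each phase tests whether deleting a few rows makes $\Gamma$ small. For $z\in[0,L]^n$, let
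$$G_P(z)=\|z\|_1+N\big(\Gamma(\mathrm{diag}(e^{-z})\,\beta P)-1\big)_+ .$$
This function is convex (Appendix A.3).

**Algorithm 1: DP PageRank by backward clipping**

**Require:** $P$; public $\beta,\mu,\varepsilon,\delta$.

Start with $y=0$. For each $\zeta=1,\frac12,\frac14,\dots$ with $\zeta\ge n^{-2}$, run through $T=1,\frac34,(\frac34)^2,\dots$ with $T\ge n^{-3}$. For each pair, perform the following phase.

1. Freeze $\kappa$ and $\tau$. Deterministically compute $z$ with $G_P(z)\le\min G_P+1/L$.
2. If $G_P(z)+\mathrm{Lap}(4L^3/\varepsilon)>N/2$, end the phase.
3. Let $Q$ be $\beta P$ with the rows $\{i:z_i>1/L\}$ zeroed.
4. Run passes $r=0,\dots,L-1$. In pass $r$, put $\theta_r=\frac12+\frac r{4L}$ and start with $J$ empty. For $j=1,\dots,n$:
   - Let $Y$ be the last coordinate of $Y^{(J,j)}(Q)$. Draw logistic noise $\xi$ with scale $1/(12L^2)$.
   - If $Y-y_j/\tau_j+\xi>\theta_r+\frac1{12L}$, *flag* $j$: append it to $J$ and add $\tau_j/2$ to $y_j$.

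**Output:** $\tilde\pi_j=\min\{y_j,1\}$ for all $j$, after the last phase.

### 3.2 Utility analysis

**Theorem 1 (DP and utility guarantee).** *Algorithm 1 is $(\varepsilon,\delta)$-row-DP and uses $\mathrm{poly}(n,L)$ real arithmetic operations. There is $K=O(L^{22}/\varepsilon^4)$ such that, for every $P$, with probability at least $1-n^{-10}$,*
$$0\le\tilde\pi\le\pi\qquad\text{and}\qquad\mathrm{err}_s(\tilde\pi,P)\le K\Lambda_s(P)\quad\text{for all }s\in[1/n,1].$$

For a budget above one, we run the algorithm with $\varepsilon=1$.

### 3.3 Lower bounds and matching

A constant mechanism is exact at one input, so optimality at $P$ must refer to a neighborhood. Call an entry *dominant* if $P_{ij}>(1+\beta)/2$. In an unweighted graph, this happens only at out-degree one. Let $\mathcal N(P)$ consist of:

* all inputs $P'$ with $|W_{ij}(P')-W_{ij}(P)|\le\frac12W_{ij}(P)+n^{-5}$ for every $i,j$;
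* the inputs obtained from $P$ by making uniform one row that has a dominant entry.

The second part is included because the first may leave a deterministic row almost no room to vary. Define the local minimax risk
$$\mathcal R_s(P)=\inf_{\mathcal M}\ \sup_{P'\in\mathcal N(P)}\mathbb E\,\mathrm{err}_s(\mathcal M(P'),P').$$
The infimum ranges over all $(\varepsilon,\delta)$-row-DP mechanisms, including those designed for this particular $P$ and $s$.

**Theorem 2 (Lower bound at every graph).** *There are $c_\beta>0$ and $n_0(\beta)$ such that for $n\ge n_0$, $\varepsilon\ge0$, $\delta\le n^{-2}$, every $P$ and every $s\in[1/n,1]$,*
$$\mathcal R_s(P)\ge\frac{c_\beta\,e^{-\varepsilon}}{\log^2n}\,\Lambda_s(P).$$

**Corollary 1 (Instance optimality).** *Fix $\varepsilon>0$, and let $\delta=n^{-2}$ and $n\ge n_0$. For every $P$ and $s$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{err}_s(\tilde\pi,P)\le O_\varepsilon(\log^{24}n)\,\mathcal R_s(P).$$
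*If $P$ has no dominant entry, then also $\mathcal R_s(P)=\widetilde\Theta(\Lambda_s(P))$.*

## 4 Private PageRank: Top k

Sorting $\tilde\pi$ answers all top-$k$ queries at no further privacy cost. Let $\pi_{(k)}$ be the $k$th largest score.

**Corollary 2 (Simultaneous recovery).** *On the event of Theorem 1, the following holds for every $k<n$. Put $s=\max\{\pi_{(k)},1/n\}$. If $\pi_{(k)}-\pi_{(k+1)}>Ks\Lambda_s(P)$, then $\tilde\pi$ and $\pi$ have the same top-$k$ set.*

This gap is sufficient, and we do not claim that it is necessary. For one small $k$, the selection mechanism of Anonymous (2026) can resolve smaller gaps on dense graphs.

## 5 Examples

**Proposition 1.** *Use uniform restart, fixed $\varepsilon$, $\delta=n^{-2}$ and unweighted graphs, with loops allowed.*

1. *If all in-degrees and out-degrees equal $d$, then $\Lambda_{1/n}=\Theta(d^{-1/2})$.*
2. *For $1\le m\le n/2$, the minimax $\ell_\infty$ error over graphs with all out-degrees at least $m$ is $\widetilde\Theta(m^{-3/2})$. Algorithm 1 attains it without knowing $m$.*
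3. *There are graphs with $O(n)$ edges for which $\Lambda_1=O(1/n)$, while $\max_i\|D_{i,*}\|_2=\Omega(n^{-5/6})$. On these graphs, the full-vector mechanism of Anonymous (2026) has expected $\ell_\infty$ error $\Omega(n^{-2/3})$ for every degree floor and mass cap.*

At $m=\Omega(n)$, our bound gives squared relative $\ell_2$ error $\widetilde O(1/n)$, which recovers the known dense rate up to logarithms. Part 3 shows that even Gaussian noise calibrated to the true influences can be polynomially suboptimal.

## 6 Conclusion and Discussion

For a fixed privacy budget, the single ratio (1) governs the entrywise cost of row-level privacy on every graph, and one mechanism nearly attains it everywhere.

The result has three limits. The logarithmic factors are far too large for practical use, and the bounds do not match in $\varepsilon$. The neighborhood $\mathcal N(P)$ contains weighted graphs with additional links, and we do not prove optimality for smaller neighborhoods, such as subgraphs. Finally, instance optimality in $\ell_2$ remains open.

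## A Proofs

Put $\lambda_*=(1-\beta)\gamma^2B^2$, and note that $\lambda_*\le\gamma/2$. We take $C_\beta$ large enough that there are at most $L^2$ phases and
$$2^{1-L}\le\frac1n,\qquad4nL^3e^{-L}\le\min\{\delta,n^{-10}\},\qquad Nn^3Le^{-L}\le\gamma,$$
$$n^3\beta^L\le\frac1{48L},\qquad\lambda_*\le\min\Big\{\beta,\frac1{96L}\Big\}.$$

### A.1 Proof of Lemma 1

Define
$$g_f(x)=\min\{(x-f)_+,f\},\qquad a_f(x)=\int_0^xg_f,\qquad\phi(A)=\min\Big\{1,\ \frac14\Big(\log\frac{L^2+A}{L^2+1}\Big)_+\Big\}.$$
Then $g_f^2\le2a_f$ and $a_f(x)\le fx\,\mathbf 1\{x>f\}$. Also, $\phi(A)=0$ exactly when $A\le1$, and $\phi(A)<1$ implies $A\le109L^2$.

The map $\mathcal C$ first caps every entry at $2$. It then applies one stage for each level $f=1,\frac12,\dots,2^{1-L}$, in this order. On input $x$, stage $f$ outputs
$$o_l=x_l-\phi(A_l)\,g_f(x_l),\qquad A_l=\sum_{k\le l}a_f(x_k).$$
Property 1 is immediate.

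*Property 4.* If stage $f$ changes entry $l$, then $v_l\ge x_l>f$ and $1<A_l\le f\sum_{k:v_k>f}v_k$. If the initial cap changes it, then $f=1$ works.

*Property 2.* Let $\Pi_f=\sum_la_f(o_l)$ for the output of stage $f$, and let $\Pi_2=0$. The indices with $\phi(A_l)<1$ form a prefix and contribute at most $109L^2$. For any other index, $(o_l-f)_+=(x_l-2f)_+$, so $a_f(o_l)\le a_{2f}(x_l)$. Hence $\Pi_f\le109L^2+\Pi_{2f}$, and $\Pi_f\le109L^3$ at every level.

A final entry $x>2^{2-L}$ lies in $(2f,4f]$ for some level $f$, and then $x^2\le32a_f(x)$. Later stages only decrease entries. Therefore
$$\|\mathcal C(v)\|_2^2\le32\cdot109L^4+n\,4^{2-L}\le B^2.$$

*Property 3.* Move the input of one stage along a segment with velocity $h$. All quantities are Lipschitz along the segment, so it suffices to bound the derivative almost everywhere. Write
$$g_l=g_f(x_l),\qquad E_l=L^2+A_l,\qquad u_l=\dot A_l=\sum_{k\le l}g_kh_k,$$
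with $A_0=u_0=0$. Since $g_f$ is nondecreasing and 1-Lipschitz,
$$\dot o_l=(1-\alpha_l)h_l-q_l\quad\text{for some }\alpha_l\in[0,1].$$
Here $q_l=g_lu_l/(4E_l)$ if $0<\phi(A_l)<1$. Otherwise $\phi(A_l)$ is at an extreme value, so $q_l=0$ and $\dot o_l^2\le h_l^2$.

The indices with $0<\phi(A_l)<1$ form an interval. For such an index, convexity of the square gives $\dot o_l^2\le(h_l-q_l)^2+q_l^2$. Using $g_lh_l=u_l-u_{l-1}$ and $g_l^2\le2(E_l-E_{l-1})$, we obtain
$$4(\dot o_l^2-h_l^2)\le-\frac{u_l^2}{E_l}+\frac{2u_lu_{l-1}}{E_l}-\frac{E_{l-1}u_l^2}{E_l^2}\le\frac{u_{l-1}^2}{E_{l-1}}-\frac{u_l^2}{E_l}.$$
The last step is $E_{l-1}(u_l/E_l-u_{l-1}/E_{l-1})^2\ge0$.

Suppose the interval starts at $l_0+1$. Then $A_{l_0}\le1$, so Cauchy–Schwarz gives $u_{l_0}^2\le2\|h\|_2^2$. Telescoping yields
$$\|\dot o\|_2^2\le\Big(1+\frac1{2L^2}\Big)\|h\|_2^2.$$
The initial cap is 1-Lipschitz, and the $L$ stages together have Lipschitz constant at most $e^{1/(4L)}$. ∎

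### A.2 Proof of Lemma 2

Let $d_i^t=\|r_i^t(Q)-r_i^t(Q^-)\|_2$, so $d^0=0$. For $i\in Z$ we have $r_i^t(Q^-)=r_i^0$, and hence $d_i^t\le\varrho_i(Q)$. This uses Lemma 1(2) if $i$ is heavy, and the bound following (3) if $i$ is light. For $i\notin Z$, Lemma 1(3) gives $d_i^t\le e^{1/(4L)}\sum_kQ_{ik}d_k^{t-1}$. Unrolling the recursion,
$$\|Y^J(Q)-Y^J(Q^-)\|_2\le\nu^\top d^L\le e^{1/4}\sum_{i\in Z}\sum_{t=0}^{L-1}(\nu^\top Q^t)_i\,\varrho_i(Q)\le2e^{1/4}\gamma B\,\Gamma(Q)\,|Z|.\qquad∎$$

### A.3 Proof of Theorem 1: privacy and running time

**Lemma 3.** *Consider two laws on finite bit sequences $(b_t)$. Given any past, suppose the log-odds of the next bit under the two laws differ by $\Delta_t$. Suppose that on every sequence $\max_t\Delta_t^2\le v$ and $\sum_tb_t\Delta_t^2\le v$, where $0<v\le1/16$. Then the laws are $(4L\sqrt v,\,2e^{-L})$-indistinguishable.*

*Proof.* Let $p_t$ be the conditional probability of $b_t=1$ under the first law, and let $\Delta_t$ be the second log-odds minus the first. The privacy loss at step $t$ is
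$$\ell_t=-b_t\Delta_t+\log\big(1+p_t(e^{\Delta_t}-1)\big).$$
Put $k=1/(4\sqrt v)\ge1$ and $u=k\Delta_t$, so $|u|\le1/4$. Conditionally on the past, the inequality $1+x\le e^x$ gives
$$\mathbb E\,e^{k\ell_t-3b_tu^2}\le\exp\Big(p_t\big[k(e^{\Delta_t}-1)+e^{-u-3u^2}-1\big]\Big)\le1.$$
The last step uses $k(e^{\Delta_t}-1)\le u+u^2$ and $e^{-u-3u^2}\le1-u-u^2$. Hence $\mathbb E\,e^{k\sum_t\ell_t}\le e^{3k^2v}<2$. By Markov's inequality, the total loss exceeds $L/k$ with probability at most $2e^{-L}$. The other direction is symmetric. ∎

Fix the earlier test results and flags. They determine $y$, $\kappa$ and $\tau$. Let $P,P'$ differ in row $i$. We show that the next phase is $(\varepsilon/L^2,2e^{-L})$-DP. Composition over the phases then proves the privacy claim.

*Structure of $\Gamma$.* The function $\Gamma(Q)$ is a maximum of Euclidean norms of vectors of polynomials in the entries of $Q$. These polynomials have nonnegative coefficients and degree at most $2L$. After substituting $Q=\mathrm{diag}(e^{-z})\beta P$, each is a nonnegative convex function of $z$. Thus $G_P$ is convex. Its values and subgradients are computable by matrix products, so the ellipsoid method performs step 1 in polynomial time. The remaining steps are clearly polynomial.

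*The test.* Take a minimizer $z$ of $G_P$, change $z_i$ to $L$, and evaluate $G_{P'}$. Monomials that avoid row $i$ are unchanged. The other monomials add at most
$$e^{-L}\,\Gamma(\beta P')\le e^{-L}n^3L/\gamma\le1/N$$
to $\Gamma$. By symmetry, $|\min G_P-\min G_{P'}|\le L+1$. The computed values therefore differ by at most $L+2$, and the test is $\varepsilon/(2L^2)$-DP.

If either computed value exceeds $N$, both exceed $N/2+4L^4/\varepsilon$. Each input then passes the test with probability at most $e^{-L}$, and the phase is $(0,e^{-L})$-indistinguishable. So assume that both values are at most $N$.

*The flags.* Step 3 zeroes at most $NL$ rows on each input. Also, $Q\le e^{1/L}\mathrm{diag}(e^{-z})\beta P$ entrywise, so $\Gamma(Q)\le2e^2\le15$. The same holds for $Q'$. Zeroing at most $NL+1$ further rows turns $Q$ and $Q'$ into the same matrix. By Lemma 2, for every list $J$,
$$\|Y^J(Q)-Y^J(Q')\|_2\le90(NL+1)\gamma B\le6\cdot10^4L^7\gamma/\varepsilon=:\sigma.$$

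In particular, every queried value differs by at most $\sigma$. By Lemma 1(1), the values at the flagged queries of one pass are exactly the coordinates of $Y^J$ for that pass's final list $J$. Their squared differences therefore sum to at most $\sigma^2$.

With logistic noise, the log-odds of a flag differ by $12L^2$ times the difference in $Y$. Lemma 3 thus applies to the $L$ passes together, with
$$\sqrt v=12L^{5/2}\sigma\le\varepsilon/(8L^3).$$
The flags are $(\varepsilon/(2L^2),2e^{-L})$-indistinguishable. Composing with the test completes the proof. ∎

### A.4 Proof of Theorem 1: utility

There are at most $2nL^3$ noise variables. With probability at least $1-n^{-10}$, each has absolute value at most $L$ times its scale. Work on this event, so that $|\xi|\le1/(12L)$ always.

Since $Y\le\pi_j/\tau_j$, a node flagged in pass $r$ has $\pi_j-y_j>\theta_r\tau_j\ge\tau_j/2$. Hence $y\le\pi$ throughout the algorithm.

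**Lemma 4 (Progress).** *Let $M_{ij}=D_{ij}/\tau_j$. If $\pi-y\le\tau$ at the start of a phase and $\Lambda(M)\le\lambda_*$, then $\pi-y\le\frac34\tau$ at its end.*

*Proof.* A heavy node has $\tau_i\le\kappa_i$, so $\pi_i\le2\kappa_i$. A light node has $\pi_i\le2T$, so $\|M_{i,*}\|_1\le2/(1-\beta)$. By (2), all entries of $M$ are at most $2\lambda_*$. Thus a light node has
$$\|M_{i,*}\|_2^2\le4\lambda_*/(1-\beta)=(2\gamma B)^2.$$
It follows that $\Gamma(\beta P)\le1$ and $\min G_P=0$. So $\|z\|_1\le1/L$, the test is passed, and $Q=\beta P$.

Let $S_r=\{j:\pi_j-y_j>\theta_r\tau_j\}$, evaluated after $r$ passes, for $0\le r\le L$. We show that $|S_{r+1}|\le|S_r|/2$. Then $S_L$ is empty, which proves the lemma.

All nodes flagged in pass $r$ lie in $S_r$. So a query to a node of $S_r$ uses a list contained in $S_r$. For heavy $i$, each coordinate $j$ fed to $\mathcal C$ is at most $\kappa_iW_{ij}/(\gamma\tau_j)\le M_{ij}/\gamma$.

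For heavy $i$, take the smallest level $f$ for which the set $H_i=\{j\in S_r:M_{ij}>\gamma f\}$ satisfies $f\sum_{j\in H_i}M_{ij}>\gamma$. If there is no such level, or if $i$ is light, let $H_i=\emptyset$. By Lemma 1(4), during queries to nodes of $S_r$, the map $\mathcal C_i$ changes only coordinates in $H_i$.

For nonempty $H_i$, the sum $\sum_{j\in H_i}M_{ij}$ exceeds both $\gamma/f$ and $\gamma f|H_i|$. It therefore exceeds $\gamma\sqrt{|H_i|}$. Let $H$ be the set of pairs with these rows. By (1),
$$M(H)\le\lambda_*\big(|S_r|+M(H)/\gamma\big),\qquad\text{so}\qquad M(H)\le2\lambda_*|S_r|.$$

Let $Y_j$ be the value queried at $j\in S_r$. Let $\ell_i^t$ be the amount that $\mathcal C_i$ removes from coordinate $j$ at step $t$ of that query. Then $\ell_i^t\le\mathbf 1\{j\in H_i\}W_{ij}/\tau_j$, and unrolling (3) gives
$$\frac{\bar\pi_j}{\tau_j}-Y_j=\sum_{t=1}^L\sum_i(\nu^\top Q^{L-t})_i\,\ell_i^t\le\sum_{i:\,j\in H_i}M_{ij}.$$
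Truncation contributes $(\pi_j-\bar\pi_j)/\tau_j\le n^3\beta^L$. Consequently,
$$\sum_{j\in S_r}\Big(\frac{\pi_j}{\tau_j}-Y_j\Big)\le(2\lambda_*+n^3\beta^L)|S_r|\le\frac{|S_r|}{24L},\tag{4}$$
and all summands are nonnegative.

A flagged node has $\pi_j-y_j\le\tau_j/2$ afterward. So each $j\in S_{r+1}$ was an unflagged member of $S_r$. For such a node,
$$Y_j-\frac{y_j}{\tau_j}\le\theta_r+\frac2{12L}\qquad\text{and}\qquad\frac{\pi_j-y_j}{\tau_j}>\theta_r+\frac3{12L}.$$
It contributes more than $1/(12L)$ to (4). Hence $|S_{r+1}|\le|S_r|/2$. ∎

Now fix $s$ and put $\zeta_0=2\Lambda_s(P)/\lambda_*\ge n^{-2}$. If $\zeta_0>1$, then $\mathrm{err}_s\le1<\zeta_0$, because $0\le y\le\pi$.

Otherwise, take the grid value $\zeta\in[\zeta_0,2\zeta_0)$ and consider its phases with $T\ge\zeta s$. All of them are executed, since $\zeta s\ge n^{-3}$. The inequality $\pi-y\le\tau$ holds at $T=1$. Whenever it holds, $\zeta\pi_j\le\zeta y_j+\tau_j\le2\tau_j$, and so
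$$\tau_j\ge\tfrac\zeta2\max\{s,\pi_j\}.$$
Then $\Lambda(M)\le2\Lambda_s(P)/\zeta\le\lambda_*$. Lemma 4 gives $\pi_j-y_j\le\max\{\frac34T,\zeta y_j\}$ at the end of the phase, which is the required inequality for the next phase.

After the last of these phases, $\pi_j-y_j\le\zeta\max\{s,\pi_j\}$ for all $j$. Later phases only raise $y$. This proves the theorem with $K=4/\lambda_*$. ∎

### A.5 Proof of Theorem 2

The following inequality shows where the denominator in (1) comes from.

**Lemma 5 (Fingerprinting).** *Let $F:\{0,1\}^H\to\mathbb R^{S(H)}$, where $F_j$ takes values in an interval of length $b_j$. Suppose that changing $X_{ij}$ from $0$ to $1$ always raises $F_j(X)$ by at least $m_{ij}\ge0$. Let $\hat F$ be $(\varepsilon,\delta)$-DP under replacement of a row of $X$, with $\mathbb E\|\hat F(X)-F(X)\|_\infty\le\alpha$ for all $X$. Then*
$$m(H)\le4e^\varepsilon\alpha\,c(H)+4\delta\sum_{(i,j)\in H}b_j.$$

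*Proof.* Project each $\hat F_j$ onto its interval. Draw independent $p_j$ uniformly from $[\frac14,\frac34]$, and then independent $X_{ij}\sim\mathrm{Bernoulli}(p_j)$. Put
$$\sigma_{ij}=\frac{X_{ij}-p_j}{p_j(1-p_j)}.$$
Given $p$, these variables are independent and centered, and $|\sigma_{ij}|\le4$.

For any function $g$ of $X$, we have $\mathbb E[g\sum_i\sigma_{ij}\mid p]=\partial_{p_j}\mathbb E[g\mid p]$. Apply this to $g(X)=\mathbb E[\hat F_j(X)\mid X]-F_j(X)$, which is bounded by $\alpha$ in absolute value. Integrating over $p_j$ gives $|\mathbb E[(\hat F_j-F_j)\sum_i\sigma_{ij}]|\le4\alpha$. Moreover, $\mathbb E[F_j\sigma_{ij}]$ is the mean effect on $F_j$ of raising $X_{ij}$, so it is at least $m_{ij}$. Hence
$$\sum_{(i,j)\in H}\mathbb E[\hat F_j\sigma_{ij}]\ge m(H)-4\alpha|S(H)|.\tag{5}$$

Fix $i$, and let $X^0$ be $X$ with row $i$ set to zero. Define
$$U(o)=\sum_{j\in H_i}\big(o_j-F_j(X^0)\big)\sigma_{ij}.$$
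Then $\mathbb E\,U(\hat F(X))$ is the contribution of row $i$ to the left side of (5). Also $|U|\le4\sum_{j\in H_i}b_j$. Applying privacy for each fixed $(p,X)$ gives
$$\mathbb E|U(\hat F(X))|\le e^\varepsilon\,\mathbb E|U(\hat F(X^0))|+4\delta\sum_{j\in H_i}b_j.$$
Given $p$, $X^0$ and $\hat F(X^0)$, the variables $\sigma_{ij}$ of row $i$ remain independent and centered. By Cauchy–Schwarz, $\mathbb E|U(\hat F(X^0))|\le4\alpha\sqrt{|H_i|}$. Summing over $i$ and comparing with (5) proves the lemma. ∎

*Effect of one row.* Let $P^1,P^0$ differ only in row $i$, and put $R=(I-\beta P^0)^{-1}$. Subtracting their PageRank equations gives
$$\pi_j(P^1)-\pi_j(P^0)=\beta\,\pi_i(P^1)\sum_k(P^1_{ik}-P^0_{ik})R_{kj}.\tag{6}$$
We have $R_{jj}\ge1$. Splitting a walk at its first visit to $j$ shows that $0\le R_{kj}\le\beta R_{jj}$ for $k\ne j$. Therefore, if the row difference is $\omega(e_j-q)$ for some $\omega\ge0$ and a distribution $q$, then
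$$\pi_j(P^1)-\pi_j(P^0)\ge\beta(1-\beta)\,\omega\,(1-q_j)\,\pi_i(P^1).\tag{7}$$

Now put $w_j=\max\{s,\pi_j\}$, $M_{ij}=D_{ij}/w_j$ and $\lambda=\Lambda_s(P)$. Fix a private mechanism, and let $\rho$ be its worst expected error on $\mathcal N(P)$.

*Case 1: some dominant entry has $M_{ij}\ge\lambda/2$.* Let $P'$ have row $i$ uniform. For $n\ge4$, (6) gives
$$\pi_j-\pi_j(P')\ge\beta\pi_i\Big(\frac{1+\beta}2-\beta-\frac{1-\beta}n\Big)\ge\frac{\beta(1-\beta)\pi_i}4\ge\frac{(1-\beta)^2}4D_{ij}.$$
Guess the input by whichever of the two scores is nearer to output coordinate $j$. By privacy, on one of the two inputs the guess is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)$. A wrong guess forces $\mathrm{err}_s\ge(1-\beta)^2M_{ij}/8$. Thus $\rho=\Omega(e^{-\varepsilon}\lambda)$.

*Case 2: there is no such entry.* Choose an integer $\ell=O(\log n)$ with
$$\sum_{t>\ell}\Big(\beta\big(1+\tfrac1{4\ell}\big)\Big)^t\le n^{-5}.$$
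Put $\eta=1/(4\ell^2)$ and $Q=\beta P$. In this proof, let $\bar W=\sum_{t=1}^\ell Q^t$, $\bar\pi^\top=\nu^\top(I+\bar W)$ and $\bar M_{ij}=\bar\pi_i\bar W_{ij}/w_j$.

The entries of $M-\bar M$ are $O(n^{-4})$, so (2) gives $\Lambda(M-\bar M)\le\lambda/4$ for large $n$. Each row has at most one dominant entry, so these entries contribute at most $\lambda/2$, again by (2). By subadditivity, some nonempty set $H$ of non-dominant pairs has $\bar M(H)\ge\lambda c(H)/4$.

For $X\in\{0,1\}^H$, add weak direct links that imitate existing walks:
$$P^X_{i,*}=P_{i,*}+\eta\sum_{j\in H_i}X_{ij}\bar W_{ij}\,(e_j-P_{i,*}).$$
The row sums of $\bar W$ are at most $\ell$. So $P^X$ is stochastic and
$$\big(1-\tfrac1{4\ell}\big)Q\le\beta P^X\le Q+\eta\bar W.$$

The left inequality gives $W(P^X)\ge\frac34\bar W$ and $\pi(P^X)\ge\frac34\bar\pi$. For the right inequality, expand $\sum_{k\ge0}(Q+\eta\bar W)^k=\sum_{t\ge0}c_tQ^t$. The coefficients satisfy $c_0=1$ and
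$$c_t=c_{t-1}+\eta\sum_{k=1}^{\min\{\ell,t\}}c_{t-k}.$$
They are nondecreasing, so $c_t\le(1+\frac1{4\ell})^t$. Hence $W(P^X)\le e^{1/4}W+n^{-5}$ entrywise. It follows that every $P^X$ belongs to $\mathcal N(P)$.

Apply Lemma 5 to $F_j(X)=\pi_j(P^X)/w_j$, estimated by the mechanism's output divided by $w_j$. The parameters are as follows.

* Since $\max\{s,\pi_j(P^X)\}\le2w_j$, we may take $\alpha=2\rho$.
* By (7), we may take $m_{ij}=\frac38\beta(1-\beta)^2\eta\,\bar M_{ij}$.
* Since $\nu\le\pi$, we have $0\le\pi_j(P^X)-\nu_j\le\frac32\sum_iD_{ij}+n^{-5}$. By (2), we may take $b_j=4n\lambda$ for large $n$.

Using $|H|\le\sqrt n\,c(H)$ and dividing by $c(H)$, we get
$$\frac3{32}\beta(1-\beta)^2\eta\lambda\le8e^\varepsilon\rho+16\,\delta n^{3/2}\lambda.$$
For $\delta\le n^{-2}$ and large $n$, the last term is at most half the left side. Thus $\rho=\Omega(e^{-\varepsilon}\lambda/\log^2n)$. ∎

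### A.6 Proof of Corollary 1

The output always has $\mathrm{err}_s\le n$. By Theorem 1, its expected error is at most $K\Lambda_s(P)+n^{-9}=O(K\Lambda_s(P))$. Theorem 2 now gives the first claim.

If there is no dominant entry, every $P'\in\mathcal N(P)$ satisfies $|\pi'_j-\pi_j|\le\frac12\pi_j+n^{-5}$. Hence
$$\max\{s,\pi'_j\}\ge\tfrac14\max\{s,\pi_j\},\qquad D'_{ij}\le\tfrac94D_{ij}+O(n^{-5}).$$
By (2), $\Lambda_s(P')\le9\Lambda_s(P)+O(n^{-7/2})=O(\Lambda_s(P))$. So Algorithm 1 has expected error $\widetilde O(\Lambda_s(P))$ throughout $\mathcal N(P)$. ∎

### A.7 Proof of Corollary 2

Put $\zeta=K\Lambda_s(P)$. The gap is at most $s$, so $\zeta<1$ and the function $x\mapsto x-\zeta\max\{s,x\}$ is increasing. Each true top-$k$ node therefore has $\tilde\pi_j\ge\pi_{(k)}-\zeta s>\pi_{(k+1)}$. Every other node has $\tilde\pi_j\le\pi_{(k+1)}$. ∎

### A.8 Proof of Proposition 1

If all out-degrees are at least $m$, every row of $P^t$ with $t\ge1$ is a distribution with entries at most $1/m$. Hence $\|W_{i,*}\|_2=O(m^{-1/2})$ and $\pi_i\le1/m$.

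*Part 1.* Here $\pi$ is uniform, so $\Lambda_{1/n}=\Lambda(W)=O(d^{-1/2})$ by (2). Taking $H$ to be the edge set gives $\Lambda(W)\ge\beta/(1+\sqrt d)$.

*Part 2.* By (2), $\Lambda_1=O(m^{-3/2})$, which gives the upper bound. For the lower bound, take disjoint sets $I,S$ of size $m$. Every node links to all of $I$, and $i\in I$ also links to $j\in S$ when $X_{ij}=1$. Then $\pi_i\ge\beta/(2m)$ for $i\in I$. By (7), adding the link $(i,j)$ raises $\pi_j$ by at least $\beta^2(1-\beta)/(4m^2)$. Lemma 5 with $H=I\times S$ and $b_j=1/m$ gives
$$\beta^2(1-\beta)/4\le8e^\varepsilon\alpha\,m^{3/2}+4\delta m,$$
so $\alpha=\Omega(m^{-3/2})$ for large $n$.

*Part 3.* Take $a$ groups, each with one target and $a$ hubs that link to it. Each hub has $a$ followers of its own, which link only to that hub. Each hub and each target also links to $a$ sinks of its own, and each sink links only to itself. Then $n=\Theta(a^3)$ and there are $O(n)$ edges. Hubs and targets have score $\Theta(a/n)$.

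Each sink column of $D$ sums to $O(1/n)$. In the remaining columns, every row has at most two nonzero entries, each $O(1/n)$. Subadditivity and (2) give $\Lambda_1=O(1/n)$. A hub has influence $\Omega(1/n)$ on each of its $a$ sinks, so its row of $D$ has norm $\Omega(\sqrt a/n)=\Omega(n^{-5/6})$.

The earlier mechanism, with degree floor $m_0\ge1$ and mass cap $\kappa_0$, solves
$$\hat\pi_j=\nu_j+\beta\sum_{i\to j}\frac{\min\{\hat\pi_i,\kappa_0\}}{\max\{d_i,m_0\}},$$
where $d_i$ is the out-degree. It then adds Gaussian noise of scale $\Omega(\kappa_0/\sqrt{m_0})$. If $m_0\ge2$, each hub has bias $\Omega(a/n)$. If $m_0<2$, the noise has scale $\Omega(\kappa_0)$, and each target has $\hat\pi_j\le1/n+\kappa_0$. In both cases, the bias or the noise is $\Omega(a/n)=\Omega(n^{-2/3})$. ∎
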